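# Exact Density-based Clustering with Random Projections: The Distance Histogram Bounds the Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *xDBSCAN* and *xOPTICS*, random projection algorithms that return, with high probability, the exact DBSCAN clustering and an exact OPTICS ordering of any $n$ points in any dimension $d$. They run in expected time $dn^{1+o(1)}\Lambda$, where $\Lambda$ is an explicit envelope of the histogram of pairwise distances. They need no assumption on the data and no knowledge of this histogram. For xDBSCAN, pairs inside a thick cluster are discounted by its thickness.

If the average number of points within distance $r\ge\varepsilon$ of a point is at most $(r/\varepsilon)^\delta$, then $\Lambda\le(4/3)^{\delta/2}\approx2^{0.208\delta}$. Optimally tuned locality-sensitive hashing gives about $2^{0.265\delta}$. We show that the base $4/3$ is the best that filters can achieve even on uniform points in $\mathbb R^\delta$ with a known distribution. The main tool is a maximum principle for the collision exponent of Gaussian projections. The general bound holds for cosine, L2, L1, $\chi^2$, and Jensen-Shannon distances.

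## 1 Introduction

DBSCAN [1] and OPTICS [2] build clusters from the $\varepsilon$-neighborhoods of the data points, and finding these neighborhoods dominates their cost. Exact DBSCAN decides bichromatic closest pair [3]. Under the Strong Exponential Time Hypothesis, it therefore needs $n^{2-o(1)}$ time in high dimensions [4].

Real data are much easier. The sDBSCAN and sOPTICS algorithms of Xu and Pham [5] compare only points that are extreme along a common random direction, and they process millions of points in minutes. Xu and Pham also report that a tiny change of $\varepsilon$ can change the clustering substantially, so approximating the radius is not harmless. We ask which property of a data set makes its *exact* clustering cheap for random projections, and how cheap.

**Prior arts on fast DBSCAN.** Grid methods [3] are exponential in $d$. Locality-sensitive hashing (LSH) gives subquadratic time if the radius may be stretched by a constant factor [6]. Sampling methods [7, 8] recover clusters under distributional assumptions.

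The guarantee for sDBSCAN assumes that nearby core points share many core neighbors. Its analysis uses a limiting law for the projections and treats the discovery of different edges as independent. It also needs candidate lists whose length is not bounded. No guarantee is given for sOPTICS.

**Prior arts on reporting near neighbors.** Data-independent LSH has optimal exponent $1/c^2$ for a distance ratio $c$ [9, 10], and it can be tuned to the observed distances [11, 12]. Data-dependent hashing lowers the exponent to $1/(2c^2-1)$ [13, 14], but this bound sees only two distance scales. Metric search structures handle expansion dimension $\delta$ at cost $2^{O(\delta)}$ per point [15, 16]. Sharp exponents are known for random points on a sphere of *ambient* dimension $\Theta(\log n)$ [17, 18].

The closest work is by Charikar, Kapralov, Nouri, and Siminelakis [19]. For kernel density estimation, they track how the distances from a query evolve under data-dependent hashing. They bound this evolution by a linear program for the density profile that the kernel imposes, and they remark that the limiting equation seems to have no closed-form solution. We borrow their idea of tracking all scales. The alternation of filtering and recentering comes from [13, 14].

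**Contribution.** Let $H(z)$ be the average number of points within Euclidean distance $\varepsilon\sqrt z$ of a data point. Define

$$\kappa(z)=\frac{z}{2-z}\quad(0\le z\le1),\qquad \kappa(z)=1\quad(z\ge1).$$

Consider all nonnegative mixtures $F$ of a constant and the dilates $\kappa(z/\beta)$ that lie above $\ln H$. Let $\Lambda(H)$ be the infimum of $e^{F(1)}$ over them. We prove the following.

- **Neighborhoods.** All $\varepsilon$-neighborhoods can be reported in expected time $dn^{1+o(1)}\Lambda(H)$ and near-linear space (Theorem 1). Only the average histogram matters, so individual points may have arbitrary surroundings.
- **Clustering.** Exact OPTICS has the same cost (Theorem 3). Exact DBSCAN costs $dn^{1+o(1)}\Lambda(W)$, where $W\le H$ discounts pairs inside thick clusters (Theorem 2). The thickness condition of [5] thus affects only speed, and correctness does not need it.
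- **Sharp exponents.** The envelope is never worse than LSH with any fixed tuning, and it recovers $1/(2c^2-1)$ when the distances have a gap. For growth of dimension $\delta$ it gives $(4/3)^{\delta/2}$ in every ambient dimension. For uniform points in a ball, it matches a lower bound for filters at every radius and density (Theorem 4).

To our knowledge, these are the first bounds for an arbitrary histogram that improve on data-independent LSH. The last item says that any data set whose histogram lies below that of uniform points in $\mathbb R^\delta$ can be handled as fast as the best filters handle those points. The data need not lie near a subspace or a manifold.

**Scope.** The results are asymptotic, and we report no experiments. They concern batch computation, whereas [19] answers online queries. The lower bound covers filters that may depend on the distribution but not on the sample. It does not cover methods based on fast matrix multiplication [20].

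## 2 Preliminary

We use the real RAM with unit-cost sampling. "With high probability" (w.h.p.) means probability $1-n^{-c}$ for any desired constant $c$, and $C$ denotes a sufficiently large constant. Every $n^{o(1)}$ factor in our upper bounds is $\exp(O(\log^{3/4}n\,\log\log n))$.

### 2.1 DBSCAN and OPTICS

Let $\mathbf X$ be a set of $n$ points, and let $B_\varepsilon(x)=\{y\in\mathbf X: dist(x,y)\le\varepsilon\}$. A point $x$ is *core* if $|B_\varepsilon(x)|\ge minPts$. DBSCAN computes the connected components of the core points under the neighbor relation. Each non-core point joins the component of one of its core neighbors, or is noise if it has none.

For a core point $q$, let $coreDist(q)$ be the distance to its $minPts$-th nearest point, counting $q$ itself. For a non-core point it is $\infty$. For $x\in B_\varepsilon(q)$, put $reachDist(x,q)=\max\{coreDist(q),dist(x,q)\}$. OPTICS repeatedly outputs an unprocessed point of least $reachDist$ from the processed points, together with that value. If no finite value exists, it outputs any unprocessed point. Ties are broken arbitrarily.

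Two core points are *$t$-linked* if their neighborhoods share at least $t$ core points. For $x\ne y$, the *thickness* $\theta(x,y)$ is the largest $t\ge1$ such that a chain of $t$-linked core points joins $x$ to $y$. It is $0$ if there is no such chain. Note that $\theta(x,y)\le|B_\varepsilon(x)|$. The assumption of [5] with parameter $t$ gives $\theta\ge t$ for all pairs of core points in the same cluster.

### 2.2 Histograms and their envelope

Put $\Delta(x,y)=dist(x,y)^2/\varepsilon^2$ for L2, and $\Delta(x,y)=dist(x,y)/\varepsilon$ for the other distances. Two points are neighbors exactly when $\Delta\le1$.

The *histogram* of two sets $A,B$ of at most $n$ points each is

$$H_{A,B}(z)=\tfrac1n\,\bigl|\{(a,b)\in A\times B:\Delta(a,b)\le z\}\bigr|.$$

Up to normalization, $H=H_{\mathbf X,\mathbf X}$ is the correlation integral [21]. The *discounted histogram* is the sum over ordered pairs

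$$W(z)=\frac1n\sum_{x\ne y,\ \Delta(x,y)\le z}\min\Bigl\{1,\frac{minPts}{\theta(x,y)}\Bigr\},$$

where a pair with $\theta=0$ has weight $1$.

The function $\kappa$ is nondecreasing and 2-Lipschitz, and it is convex on $[0,1]$. We call a finite function $F$ on $[0,\infty)$ *admissible* if

$$F(z)=F_0+\int_{(0,\infty)}\kappa(z/\beta)\,\nu(d\beta)$$

for a constant $F_0\ge0$ and a nonnegative measure $\nu$. The *envelope* of $H$ is

$$\Lambda(H)=\inf\{e^{F(1)}: F\text{ is admissible and }e^{F(z)}\ge H(z)\text{ for all }z\ge0\}.$$

It is monotone in $H$, and it is at most $n$ for every histogram. Since $e^F\ge1$, we also have $\Lambda(M(1+H))\le2M\Lambda(H)$ for $M\ge1$.

**Lemma 1.** *If $A,B$ are random, then $\mathbf E[\Lambda(H_{A,B})]=O(\log n)\cdot\Lambda(\mathbf E[H_{A,B}])$.*

*Proof.* Let $F$ be admissible with $e^F\ge\mathbf E[H_{A,B}]$. For $0\le i\le\lceil\log_2n\rceil$, let $N_i$ count the pairs with $e^{F(\Delta)}\le2^i$. As $F$ is nondecreasing, $\mathbf E[N_i]\le n2^i$. Hence $\xi=1+\sum_i2N_i/(n2^i)$ has expectation $O(\log n)$.

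If $e^{F(z)}\le n$, the least $i$ with $e^{F(z)}\le2^i$ gives $H_{A,B}(z)\le N_i/n\le\xi e^{F(z)}$. Otherwise $H_{A,B}(z)\le n<e^{F(z)}$. Since $F+\ln\xi$ is admissible, $\Lambda(H_{A,B})\le\xi e^{F(1)}$. ∎

### 2.3 Random projections

The following standard estimate explains the role of $\kappa$.

**Lemma 2.** *Let $K\ge2$ and $\tau=\sqrt{2\ln K}$. Let $Y,Y'$ be jointly Gaussian standard variables with correlation $1-z$. Then $\Pr[Y\ge\tau]\le1/K$ and*

$$\Pr[Y,Y'\ge\tau]\le K^{-1-\kappa(z)}.$$

*If $z\le1$, the last probability is also $\Omega(\tau^{-2}K^{-1-\kappa(z)})$.*

*Proof.* The first claim is the Gaussian tail bound. The variables $S=(Y+Y')/2$ and $T=(Y-Y')/2$ are independent, with variances $(2-z)/2$ and $z/2$. The joint event is $S\ge\tau+|T|$, so its probability is at most $K^{-2/(2-z)}$. We have $2/(2-z)\ge1+\kappa(z)$, with equality for $z\le1$. For the lower bound, require $|T|\le1/\tau$ and $\tau+1/\tau\le S\le\tau+2/\tau$. ∎

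For L2, cosine, and L1, the function $e^{-\Delta/\beta_0}$ is a Gaussian or Laplacian kernel for any $\beta_0>0$. Random Fourier features [22] map each point to a unit vector $f(x)\in\mathbb R^{2d'}$ in time $O(dd')$, with

$$\Pr\bigl[\,|f(x)^\top f(y)-e^{-\Delta(x,y)/\beta_0}|\ge\gamma\,\bigr]\le2e^{-d'\gamma^2/2}.$$

## 3 Random projection-based methods

We first describe *xJOIN*$(A,B)$, which reports all neighbor pairs in $A\times B$, possibly with repetitions. Both clustering algorithms are built on it.

### 3.1 Preprocessing and finding neighborhoods

We assume that $n$ is large and set

$$\eta=(\ln n)^{-1/4},\quad K=\lceil e^{1/\eta}\rceil,\quad \tau=\sqrt{2\ln K},\quad L=\lceil\log_Kn\rceil,\quad m_\ell=K^{L-\ell},$$

$$\beta_0=4/\eta^2,\qquad R=1+\lceil8\eta^{-2}\ln(\beta_0/\eta)\rceil,\qquad \zeta=1/\lceil4R\beta_0/\eta\rceil.$$

These parameters depend only on $n$. Note that $K^{\eta}=O(1)$.

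**Preprocessing.** Let $\widetilde\Delta=\beta_0(1-e^{-\Delta/\beta_0})$. Since $-\ln(1-y)\le y/(1-y)$,

$$\widetilde\Delta\le\Delta,\qquad\text{and}\qquad\Delta\le(1+\eta)\widetilde\Delta\ \text{ whenever }\widetilde\Delta\le2/\eta.\tag{1}$$

We compute $d'=\operatorname{polylog}n$ features per point, so that w.h.p. all pairs satisfy

$$\bigl|\beta_0-\beta_0f(a)^\top f(b)-\widetilde\Delta(a,b)\bigr|\le\eta/2.\tag{2}$$

**Blocks.** A *block* of level $\ell$ consists of sets $A,B$ of at most $m_\ell$ points each, vectors $u_a$ ($a\in A$) and $v_b$ ($b\in B$) of norm at most $1$, and numbers $0<s\le\beta$. It estimates distances by

$$\widehat\Delta(a,b)=\beta-s\,u_a^\top v_b.$$

Write $\bar\beta=\max\{\beta,1\}$. A pair is *typical* if $|\widehat\Delta-\beta|\le\eta\bar\beta$, and *atypical* otherwise. A point that lies in both $A$ and $B$ is treated as two separate copies.

The root block has level $0$, vectors $u_a=f(a)$ and $v_b=f(b)$, and $s=\beta=\beta_0$. xJOIN calls Algorithm 1 on the root. That algorithm partitions the pairs into blocks with few atypical pairs. Algorithm 2 then reduces the block size by a factor $K$.

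> **Algorithm 1: Recenter** (a block of level $\ell$)
>
> 1. If $A$ or $B$ is empty, return. If $\ell=L$, report the single pair if its true distance is at most $\varepsilon$, and return.
> 2. Draw $J=\lceil CK^2\ln n\rceil$ independent uniform pivots $b_1,\dots,b_J\in B$. Put $a$ into $A_j$ for the least $j$ such that $(a,b_j)$ is atypical, and into $A_0$ if there is no such $j$.
> 3. Call Split on the block restricted to $(A_0,B)$.
> 4. For each $j\ge1$ with $A_j\neq\emptyset$, let $e=v_{b_j}/\|v_{b_j}\|$. Group the points of $A_j$ by $u_a^\top e$ and those of $B$ by $v_b^\top e$, rounded toward zero to the grid $\{i\zeta:|i|<1/\zeta\}$. For each pair of groups, with grid values $p$ and $p'$, call Recenter at level $\ell$ on the *updated* block
> $$u_a'=\frac{u_a-(u_a^\top e)e}{\sqrt{1-p^2}},\qquad v_b'=\frac{v_b-(v_b^\top e)e}{\sqrt{1-p'^2}},$$
> $$s'=s\sqrt{(1-p^2)(1-p'^2)},\qquad\beta'=\beta-spp'.$$

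To *cut* $(A',B')$ means to divide each set into the fewest pieces of size at most $m_{\ell+1}$, and to call Recenter at level $\ell+1$ on every pair of pieces. These calls are the *children* of the block. They inherit its vectors and the numbers $s,\beta$.

> **Algorithm 2: Split** (a block of level $\ell<L$)
>
> 1. If $\min\{|A|,|B|\}<m_{\ell+1}$ or $\beta<1+\eta$, cut $(A,B)$ and return.
> 2. Otherwise repeat the following $D=\lceil C\tau^2\ln n\cdot K^{1+\kappa((1+\eta)/\beta)}\rceil$ times.
>    - Draw a standard Gaussian vector $g$, and an independent standard Gaussian $g_x$ for each point $x$.
>    - Give $a\in A$ the score $\sqrt{s/\beta}\;g^\top u_a+\sqrt{1-(s/\beta)\|u_a\|^2}\;g_a$. Score $b\in B$ in the same way using $v_b$.
>    - Cut $(A',B')$, where $A'$ and $B'$ hold the points of score at least $\tau$.

Every score is a standard Gaussian, and the scores of $a$ and $b$ have correlation $1-\widehat\Delta(a,b)/\beta$.

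### 3.2 xDBSCAN and xOPTICS

xDBSCAN joins the data with samples of increasing rate $\pi=2^{-\lceil\log_2n\rceil},\dots,\frac12,1$. Each sample is fresh and includes every eligible point independently. Dense regions are settled at low rates and drop out of the later joins.

> **Algorithm 3: xDBSCAN**
>
> 1. Set $U=\mathbf X$. For each rate $\pi$, sample $S\subseteq\mathbf X$ and run xJOIN$(U,S)$. Store up to $minPts$ distinct neighbors per point. After the round, mark the points that have $minPts$ stored neighbors as core, and remove them from $U$.
> 2. Put each core point in its own component. For each rate $\pi$, sample a set $S$ of core points and give the current components distinct $\lceil\log_2n\rceil$-bit names. For each position $i$ and each $c\in\{0,1\}$, join the core points whose name has bit $i$ equal to $c$ with the points of $S$ whose name does not. Merge components along the reported pairs. Names stay fixed during a round.
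> 3. Attach each non-core point to a stored core neighbor, if it has one.

> **Algorithm 4: xOPTICS**
>
> 1. Run xJOIN$(\mathbf X,\mathbf X)$. Keep a list of up to $minPts$ nearest reported neighbors of each point, and compute $coreDist$.
> 2. Run xJOIN$(\mathbf X,\mathbf X)$ again. Maintain a minimum spanning forest of the reported core pairs under the mutual reachability weight $\max\{coreDist(x),coreDist(y),dist(x,y)\}$ of [23].
> 3. Run OPTICS with these core distances, using only the list edges and forest edges, in both directions.

## 4 Theoretical analysis

We first show that xJOIN finds every neighbor pair. Its running time is harder to bound, because the data determine the sequence of scales $\beta$ that the recursion meets.

A full block of scale $\beta$ certifies that many pairs at distance about $\beta$ survived all earlier levels, and the histogram limits how often this can happen. This gives one constraint for each scale met. A maximum principle then turns these constraints into a bound at $z=1$.

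Until Theorem 1, we fix features that satisfy (2).

### 4.1 Find every neighbor

**Lemma 3.** *Every path of the recursion contains at most $R$ updates. Every block has vectors of norm at most $1$, satisfies $0<s\le\beta$, and has $|\widehat\Delta-\widetilde\Delta|\le\eta$ on its pairs. Only the last claim uses (2).*

*Proof.* Rounding gives $|p|\le|u_a^\top e|$ and $|p|<1$, so $\|u_a'\|\le1$. The same holds for $v_b'$. Moreover,

$$0<s'\le s(1-|pp'|)\le\beta-spp'=\beta'.$$

If $a\in A_j$, then $s|u_a^\top v_{b_j}|>\eta\bar\beta$. This implies $s>\eta$ and $|u_a^\top e|>\eta$. Therefore $|p|\ge\eta/2$ and $s'\le se^{-\eta^2/8}$. As $s$ starts at $\beta_0$, at most $R$ updates can occur.

An update changes $\widehat\Delta$ by $s\bigl((u_a^\top e)(v_b^\top e)-pp'\bigr)$, which has absolute value at most $2\zeta\beta_0$. The total change is at most $2R\zeta\beta_0\le\eta/2$. ∎

**Lemma 4.** *xJOIN reports only neighbor pairs, and w.h.p. it reports all of them.*

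*Proof.* Every reported pair is verified. Conversely, follow one copy of a neighbor pair down the recursion. Recentering and cutting partition the pairs, so they lose nothing.

In step 2 of Split, the pair has $\widehat\Delta/\beta\le(1+\eta)/\beta\le1$. By Lemma 2, it survives one of the $D$ projections except with probability $n^{-\Omega(C)}$. A union bound over the $L$ levels and all pairs finishes the proof. ∎

### 4.2 Bound one level

A *split block* is a block passed to Split. It is *regular* if it has at most $m_\ell^2/(2K^2)$ atypical pairs. A point with more than $m_\ell/(2K^2)$ atypical partners enters $A_0$ with probability at most $e^{-J/(2K^2)}$. So each call of Recenter produces an irregular split block with probability at most $n^{1-C/2}$.

Each split block receives a *label* $\lambda$.

- If $\min\{|A|,|B|\}<m_{\ell+1}$ or $\beta>1/\eta$, then $\lambda=\infty$. We put $\kappa(z/\infty)=0$.
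- Otherwise $\lambda$ is the least multiple of $\eta$ with $\lambda\ge\beta+4\eta\bar\beta$. In this case $\beta\le\lambda\le\beta+5\eta\bar\beta$.

There are $O(\eta^{-2})$ labels. For a finite label $\mu$, define the set of input pairs

$$E_\mu=\bigl\{(a,b):\ \Delta(a,b)\le\mu\ \text{ and }\ \widetilde\Delta(a,b)\ge\mu-7\eta\max\{\mu,1\}\bigr\}.$$

**Lemma 5.** *There is $\Gamma=O(\log^2n)$ such that the following hold for every regular split block of level $\ell$ and label $\lambda$.*

*(a) Its expected number of children is at most $\Gamma K^{1+\kappa(1/\lambda)}$.*

*(b) For every finite label $\mu$, each of its pairs in $E_\mu$ lies in at most $\Gamma K^{\kappa(1/\lambda)-\kappa(\mu/\lambda)}$ children in expectation.*

*(c) If $\lambda$ is finite, it contains at least $m_\ell^2/(2K^2)$ pairs of $E_\lambda$.*

*Proof.* We prove (a) and (b) in three cases.

If $\min\{|A|,|B|\}<m_{\ell+1}$, then $\lambda=\infty$, there are at most $K$ children, and each pair lies in one of them. Both claims hold.

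If both sides are large and $\beta<1+\eta$, then $\lambda\le1+7\eta$, so $K^{\kappa(1/\lambda)}=\Omega(K)$. There are at most $K^2$ children, and each pair lies in one. Both claims hold again.

In the remaining case the block is projected. Either $\beta>1/\eta$, or $1\le\beta\le\lambda\le(1+5\eta)\beta$. Either way $\kappa((1+\eta)/\beta)\le\kappa(1/\lambda)+O(\eta)$, and hence

$$D=O(\log^2n)\,K^{1+\kappa(1/\lambda)}.$$

For one projection, Lemma 2 gives $\mathbf E|A'|,\mathbf E|B'|\le m_{\ell+1}$. A typical pair has $\widehat\Delta/\beta\ge1-\eta$, so it survives with probability $O(K^{-2})$. By regularity, $\mathbf E[|A'||B'|]=O(m_{\ell+1}^2)$. The projection creates at most $(1+|A'|/m_{\ell+1})(1+|B'|/m_{\ell+1})$ children, which is $O(1)$ in expectation. This proves (a).

A pair lies in at most $DK^{-1-\kappa(\widehat\Delta/\beta)}$ children in expectation. This gives (b) when $\lambda=\infty$. Now let $\lambda$ be finite. A pair of $E_\mu$ has $\widehat\Delta\ge\mu-8\eta\max\{\mu,1\}$. Since $\lambda\ge\beta\ge1$,

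$$\widehat\Delta/\beta\ \ge\ \widehat\Delta/\lambda\ \ge\ \min\{\mu/\lambda,1\}-8\eta.$$

Thus $\kappa(\widehat\Delta/\beta)\ge\kappa(\mu/\lambda)-16\eta$, which proves (b).

For (c), the block has at least $m_\ell^2/K^2$ pairs, so at least $m_\ell^2/(2K^2)$ of them are typical. A typical pair has $|\widetilde\Delta-\beta|\le2\eta\bar\beta$, and in particular $\widetilde\Delta\le2/\eta$. By (1),

$$\Delta\le(1+\eta)(\beta+2\eta\bar\beta)\le\lambda,\qquad\widetilde\Delta\ge\lambda-7\eta\bar\beta\ge\lambda-7\eta\max\{\lambda,1\}.$$

So the pair lies in $E_\lambda$. ∎

### 4.3 A maximum principle

The next lemma is an analogue for $\kappa$ of the domination principle of potential theory. Its proof constructs what that theory calls a balayage [24].

**Lemma 6.** *Let $S\subset(0,\infty)$ be finite, and let $G(z)=\sum_{\mu\in S}c_\mu\kappa(z/\mu)$ with $c_\mu\ge0$. Let $F$ be admissible and $h\ge0$. If $G\le F+h$ on $S$, then $G(1)\le F(1)+h$.*

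*Proof.* We may assume $S\ne\emptyset$. For weights $y\in[0,1]^S$, put

$$\chi(\beta)=\sum_{\lambda\in S}y_\lambda\,\kappa(\lambda/\beta)-\kappa(1/\beta).$$

We will find $y$ such that $\sum y_\lambda\le1$, $\chi=0$ on $S$, and $\chi\le0$ on $(0,\infty)$. These three properties give

$$G(1)=\sum_\lambda y_\lambda G(\lambda)\le\sum_\lambda y_\lambda\bigl(F(\lambda)+h\bigr)\le F(1)+h.$$

*Choice of weights.* The map $y_\lambda\mapsto\max\{0,y_\lambda-\chi(\lambda)\}$ is continuous. It sends $[0,1]^S$ to itself because $\chi(\lambda)\ge y_\lambda-1$. By Brouwer's theorem it has a fixed point $y$. At this point $\chi\ge0$ on $S$, and $\chi=0$ on $S^+=\{\lambda:y_\lambda>0\}$. In particular $S^+\neq\emptyset$. It remains to show that $\sum y_\lambda\le1$ and that $\chi\le0$ everywhere.

*Two moment bounds.* Evaluating $\chi$ at $\min S^+$ gives $\sum y_\lambda\le1$. We also claim that

$$\sum_\lambda y_\lambda\lambda\le1.\tag{3}$$

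This is clear if $\beta^*=\max S^+$ is at most $1$. Otherwise, $z\mapsto\kappa(z/\beta^*)$ is convex and strictly increasing on $[0,\beta^*]$, and it vanishes at $0$. Jensen's inequality and $\chi(\beta^*)=0$ give $\kappa(\sum y_\lambda\lambda/\beta^*)\le\kappa(1/\beta^*)$, which is (3).

*The sign of $\chi$.* For $\beta\le1$ we have $\chi(\beta)\le\sum y_\lambda-1\le0$. The points of $S^+$ divide $[1,\infty)$ into intervals. At every finite endpoint $\chi\le0$, and $\chi(\beta)\to0$ as $\beta\to\infty$.

Fix one interval, with left endpoint $\beta_1$, and let $I=\{\lambda\in S^+:\lambda\le\beta_1\}$. On this interval,

$$\chi(\beta)=\text{const}+\sum_{\lambda\in I}\frac{y_\lambda\lambda}{2\beta-\lambda}-\frac1{2\beta-1}.$$

With $\xi=1/(2\beta-1)$, differentiation gives

$$\chi'(\beta)=2\xi^2\bigl(1-\Phi(\xi)\bigr),\qquad\Phi(\xi)=\sum_{\lambda\in I}\frac{y_\lambda\lambda}{(1-(\lambda-1)\xi)^2}.$$

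The function $\Phi$ is convex on $[0,1/(2\beta_1-1)]$, and $\Phi(0)\le1$ by (3). So $\{\Phi\le1\}$ is an interval containing $0$. As $\beta$ increases, $\chi'$ can therefore change sign only from negative to nonnegative. Hence $\chi$ is at most the larger of its two endpoint values, and $\chi\le0$. ∎

### 4.4 Time and space complexity

These lemmas combine into our main bound.

**Theorem 1.** *For any sets $A,B$ of at most $n$ points each, xJOIN reports exactly the neighbor pairs of $A\times B$ w.h.p. Its expected time is*

$$d\,n\,\Lambda(H_{A,B})\cdot\exp\bigl(O(\log^{3/4}n\,\log\log n)\bigr),$$

*and it uses $(n+d)\operatorname{polylog}n$ extra space.*

*Proof.* Correctness is Lemma 4. The recursion has depth $O(L+R)$, and we process projections and children one at a time. This gives the space bound.

*Charging the work.* Every nontrivial call of Recenter at a level $\ell<L$ produces one split block. Charge to that block the work of both calls, including the preparation of recursive calls and the tests at level $L$. The charge is $d\,m_\ell K^{O(1)}$.

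Step 4 of Recenter makes at most $Q=J(2/\zeta)^2=K^{O(1)}$ calls. So a block that enters a level yields at most $Q^i$ split blocks with exactly $i$ updates at that level. Each of its pairs ends in exactly one split block of the level.

A split block has at most $K^4\operatorname{polylog}n$ children. With Lemma 3, this shows that the recursion always has at most $n^{4+o(1)}$ blocks. For large $C$ and $d'$, the event that (2) fails or that some split block is irregular therefore contributes negligibly to the expected time. From now on we assume (2), and we count only regular split blocks whose split ancestors are all regular.

*Histories.* The *history* of a split block of level $\ell$ is $(i_0,\lambda_0,\dots,i_\ell,\lambda_\ell)$. Here $i_j$ is the number of updates at level $j$ on its path, and $\lambda_j$ is the label of the level-$j$ split block on that path. We have $\sum_j i_j\le R$.

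Fix a history and an admissible $F$ with $e^F\ge H_{A,B}$. Let $N_j$ count the level-$j$ split blocks whose history is the corresponding prefix. Define

$$G(z)=\ln K\sum_{j<\ell}\kappa(z/\lambda_j),\qquad Z=2K^2\Gamma^LQ^R.$$

*Counting blocks.* Lemma 5(a) gives

$$m_{j+1}\mathbf E[N_{j+1}]\le\Gamma Q^{i_{j+1}}K^{\kappa(1/\lambda_j)}\,m_j\mathbf E[N_j].\tag{4}$$

Since $N_0\le Q^{i_0}$ and $m_0\le Kn$, it follows that

$$m_\ell\mathbf E[N_\ell]\le Z\,n\,e^{G(1)}.\tag{5}$$

*Counting pairs.* Let $t<\ell$ with $\lambda_t$ finite. The set $E_{\lambda_t}$ has at most $ne^{F(\lambda_t)}$ pairs. By Lemma 5(b), each of them lies in at most

$$\Gamma^t\prod_{j<t}K^{\kappa(1/\lambda_j)-\kappa(\lambda_t/\lambda_j)}$$

of the blocks counted by $N_t$, in expectation. By Lemma 5(c), each such block contains at least $m_t^2/(2K^2)$ of these pairs. Therefore

$$m_t\mathbf E[N_t]\le\frac{2K^2\Gamma^t}{m_t}\;n\,e^{F(\lambda_t)}\prod_{j<t}K^{\kappa(1/\lambda_j)-\kappa(\lambda_t/\lambda_j)}.$$

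Now $m_t\ge K^{\ell-t}\ge\prod_{t\le j<\ell}K^{\kappa(\lambda_t/\lambda_j)}$. Applying (4) from level $t$ to level $\ell$, we obtain

$$m_\ell\mathbf E[N_\ell]\le Z\,n\,e^{G(1)+F(\lambda_t)-G(\lambda_t)}.\tag{6}$$

*Combining the counts.* Let $h$ be the maximum of $0$ and the values $G(\lambda_t)-F(\lambda_t)$ over all such $t$. Inequalities (5) and (6), followed by Lemma 6, give

$$m_\ell\mathbf E[N_\ell]\le Z\,n\,e^{G(1)-h}\le Z\,n\,e^{F(1)}.$$

There are $(\operatorname{polylog}n)^L$ histories. Finally, $L=O(\log^{3/4}n)$ and $R\ln K=O(\log^{3/4}n\log\log n)$. Summing over histories and taking the infimum over $F$ proves the theorem. ∎

### 4.5 Ensure xDBSCAN's exactness

**Theorem 2.** *For every $\mathbf X$, $\varepsilon$, and $minPts$, xDBSCAN returns the exact DBSCAN clustering w.h.p. It takes expected time $dn^{1+o(1)}\Lambda(W)$ and extra space $O(n\cdot minPts)+(n+d)\operatorname{polylog}n$.*

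*Proof.* There are $O(\log^2n)$ joins, and w.h.p. all of them are complete. After the round $\pi=1$ of step 1, exactly the core points are marked, and each non-core point has stored its whole neighborhood.

After any round of step 2, each core point is in the same component as all of its sampled neighbors, because distinct names differ in some bit. Merges use only true edges. So the round $\pi=1$ leaves exactly the DBSCAN components, and step 3 is correct.

For the running time, we claim that w.h.p. the following holds in every round. If $x\ne y$ can appear on the left and right sides of a join at rate $\pi$, then

$$\pi\,\theta(x,y)\le2C\cdot minPts\cdot\ln n.\tag{7}$$

This is trivial in the first round of each step, where $\pi\le1/n$. For later rounds we argue as follows.

- In step 1, suppose that $(\pi/2)|B_\varepsilon(x)|\ge C\cdot minPts\cdot\ln n$. By a Chernoff bound, $x$ has left $U$ by the end of the previous round. Since $\theta(x,y)\le|B_\varepsilon(x)|$, (7) follows.
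- In step 2, suppose that $(\pi/2)t\ge C\ln n$. Then w.h.p. every $t$-linked pair had a sampled common core neighbor in the previous round. All chains of $t$-linked points are thus already merged. A join only pairs different components, so (7) follows.

By (7), $\pi=O(\log n)\min\{1,minPts/\theta(x,y)\}$ for every such pair. Given the earlier rounds, the expected histogram of each join is therefore $O(\log n)(1+W)$, where the $1$ accounts for the pairs $(x,x)$. Lemma 1 and Theorem 1 give the time bound. The failure events contribute negligibly, since $\Lambda\le n$ always holds.

Apart from xJOIN, the algorithm stores only the neighbor lists and a union-find structure. ∎

Under the assumption of [5] with parameter $t$, every pair of core points in the same cluster has weight at most $minPts/t$ in $W$. The running time can then be far below the number of neighbor pairs.

### 4.6 Ensure xOPTICS's exactness

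**Theorem 3.** *For every $\mathbf X$, $\varepsilon$, and $minPts$, xOPTICS returns w.h.p. the ordering and reachability values of an exact run of OPTICS. It takes expected time $dn^{1+o(1)}\Lambda(H)$ and extra space $O(n\cdot minPts)+(n+d)\operatorname{polylog}n$.*

*Proof.* We maintain the forest in $O(n)$ space by recomputing it after every $n$ reported pairs. The resource bounds then follow from Theorem 1. Assume that both joins are complete, so the core distances are exact.

Let $P$ be any set of processed points. Suppose that neighbors $q\in P$ and $x\notin P$ attain the least finite value $r=reachDist(x,q)$. We show that a stored edge leaving $P$ also attains $r$.

If $dist(x,q)<coreDist(x)$, then $q$ is in the list of $x$, so this edge is stored. Otherwise the pair has mutual reachability weight $r$. The forest then contains a path from $q$ to $x$ whose weights are all at most $r$. This path leaves $P$ along an edge $(q',x')$ with $reachDist(x',q')\le r$.

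Hence the minimum over stored edges always equals the true minimum. Every step of xOPTICS is thus a valid step of OPTICS and records the correct value. ∎

### 4.7 Extend to other distance measures

The distance enters the analysis of xJOIN only through (2). We now obtain (2) for the $\chi^2$ and Jensen-Shannon distances between probability vectors.

Up to a constant factor, each of these distances equals $\mathbf E_\omega[Y_\omega]$, where

$$Y_\omega=\sum_j\bigl|x_j^{1/2+\mathrm i\omega}-y_j^{1/2+\mathrm i\omega}\bigr|^2$$

and $\omega$ has an explicit density with exponential tails [25]. Zero coordinates are mapped to zero. With $t=\ln(x_j/y_j)$, the $j$-th term equals

$$(\sqrt{x_j}-\sqrt{y_j})^2+2\sqrt{x_jy_j}\,(1-\cos\omega t).$$

Since $(\sqrt{x_j}-\sqrt{y_j})^2\ge\sqrt{x_jy_j}\,t^2/4$, we have $Y_0\le Y_\omega\le(1+4\omega^2)Y_0$.

Conditioning on $|\omega|\le\ln n$ therefore changes the mean by a factor $1\pm n^{-\Omega(1)}$. By Hoeffding's inequality, $\operatorname{polylog}n$ samples of $\omega$ give an embedding whose squared Euclidean distances have relative error at most $\eta/(8\beta_0)$ for all pairs, w.h.p. This error moves $\widetilde\Delta$ by at most $\eta/4$. Random Fourier features of the embedded points then satisfy (2), and Theorems 1–3 hold unchanged.

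## 5 Evaluation on model histograms

We now evaluate the envelope for L2, compare it with LSH, and prove a matching lower bound. The two corollaries also hold with $W$ in place of $H$.

### 5.1 Distances with a gap

**Corollary 1.** *If $H(c^2)\le t$ for some $c>1$ and $1\le t\le n$, then $\Lambda(H)\le t\,(n/t)^{1/(2c^2-1)}$.*

*Proof.* Take $F(z)=\ln t+\ln(n/t)\,\kappa(z/c^2)$. ∎

For $t=n^{o(1)}$, this is the exponent of [13]. Here it is obtained with exact output and without knowing $c$.

### 5.2 Low intrinsic dimension

For $\delta>0$, define

$$\Psi(r)=\bigl(r^2(1-r^2/4)\bigr)^{\delta/2}\quad(r\le\sqrt2),\qquad\Psi(r)=1\quad(r\ge\sqrt2).$$

Note that $\Psi\le1$. For $0<w<w'$ and $r>0$,

$$\frac\delta2\int_{2w^2}^{2w'^2}\kappa(r^2/\beta)\,\frac{d\beta}\beta=\ln\frac{w'^{\,\delta}\,\Psi(r/w')}{w^\delta\,\Psi(r/w)}.\tag{8}$$

To check this, differentiate $\ln(w'^{\,\delta}\Psi(r/w'))$ with respect to $\beta=2w'^2$, separately for $\beta>r^2$ and $\beta<r^2$. The left side of (8) is an admissible function of $z=r^2/\varepsilon^2$.

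**Corollary 2.** *Let $t\ge1$. Suppose that, for every $r$, the average number of points within distance $r$ of a data point is at most $t\max\{1,(r/w)^\delta\}$. Then*

$$\Lambda(H)\le\begin{cases}t\,\bigl(1-\varepsilon^2/(4w^2)\bigr)^{-\delta/2}&\text{if }\varepsilon\le\sqrt2\,w,\\[2pt] t\,(\varepsilon/w)^\delta&\text{if }\varepsilon\ge\sqrt2\,w.\end{cases}$$

*In particular, $\Lambda(H)\le t\,(4/3)^{\delta/2}$ for $\varepsilon=w$.*

*Proof.* Let $w'\to\infty$ in (8) and add $\ln t$. The resulting admissible function satisfies $e^F=t(r/w)^\delta/\Psi(r/w)\ge t\max\{1,(r/w)^\delta\}$. Evaluate it at $r=\varepsilon$. ∎

For $\varepsilon\ge\sqrt2\,w$, the cost per point is just the assumed neighborhood size, up to the factor $dn^{o(1)}$.

**Comparison to LSH.** An optimal data-independent family with $T$ tables has collision probability $T^{-\Delta}$ per table, up to lower-order terms [9, 10]. Its cost per point is then at least $TM$, where $M=\max\{1,\sup_zH(z)T^{-z}\}$.

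For large $\beta$, the admissible function $\ln M+2\beta\ln T\cdot\kappa(z/\beta)$ dominates $\ln H$. Its value at $1$ tends to $\ln(TM)$ as $\beta\to\infty$. Hence $\Lambda(H)\le TM$ for every $T\ge1$.

For $H(z)=\max\{1,z^{\delta/2}\}$, taking $z=e$ shows that $TM\ge e^{\delta/(2e)}$. Table 1 summarizes the comparison. In its second row, the gain is polynomial in $n$ when $\delta=\Theta(\log n)$.

*Table 1: Cost per point, omitting $dn^{o(1)}$.*

| Histogram | LSH with the best $T$ | xJOIN |
|---|---|---|
| $t$ points within $c\varepsilon$ | $t(n/t)^{1/c^2}$ | $t(n/t)^{1/(2c^2-1)}$ |
| $(r/\varepsilon)^\delta$ points within $r\ge\varepsilon$ | $e^{\delta/(2e)}\approx2^{0.265\delta}$ | $(4/3)^{\delta/2}\approx2^{0.208\delta}$ |

### 5.3 Optimality on uniform data

A *filter scheme* is a possibly random family of pairs of measurable sets $(U_i,V_i)$, independent of the sample $\mathbf X$. It compares the pairs in $(\mathbf X\cap U_i)\times(\mathbf X\cap V_i)$ and pays

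$$\sum_i\Bigl(|\mathbf X\cap U_i|+|\mathbf X\cap V_i|+|\mathbf X\cap U_i|\,|\mathbf X\cap V_i|\Bigr).$$

The sets may be tailored to the distribution, and locating points in them is free. The model includes LSH, multi-probe LSH, and spherical filters. The use of rearrangement in the next proof follows [18].

**Theorem 4.** *Let $\mathbf X$ consist of $n\ge2$ independent uniform points in the unit ball of $\mathbb R^\delta$, where $\delta\ge2$. Put*

$$w=n^{-1/\delta},\qquad T^*=n^2\,\Psi(\varepsilon)/\Psi(\varepsilon/w).$$

*(a) A filter scheme that compares, in expectation, at least half of the expected number of ordered pairs of distinct neighbors has expected cost at least $T^*/(64\delta^2)$.*

*(b) xJOIN takes expected time $d\,\delta\,n^{o(1)}T^*$ on $\mathbf X$. The same bound holds for every set of $n$ points, in any dimension $d$, whose histogram is at most the expected histogram of $\mathbf X$.*

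*Proof.* Let $\psi(r)$ be the probability that two uniform points of the ball are within distance $r$. Then $\psi(r)=\int_0^r\delta t^{\delta-1}\phi(t)\,dt$, where $\phi(t)$ is the relative volume of the intersection of two unit balls whose centers are at distance $t$.

This intersection lies in a ball of radius $\sqrt{1-t^2/4}$. It contains two cones of height $1-t/2$ over a $(\delta-1)$-dimensional ball of that radius. So for $t\le\sqrt2$,

$$\frac{(1-t^2/4)^{\delta/2}}{4\delta}\le\phi(t)\le(1-t^2/4)^{\delta/2}.$$

We integrate, using that $t^2(1-t^2/4)$ increases on $[0,\sqrt2]$. For every $r$ this gives

$$\Psi(r)/(4\delta)\le\psi(r)\le2\delta\,\Psi(r).\tag{9}$$

For (b), take $w'=1$ in (8), so that $e^F=n\Psi(r)/\Psi(r/w)\ge\max\{1,n\Psi(r)\}$. By (9), the expected histogram is at most $1+n\psi(r)\le3\delta e^F$. Apply Lemma 1 and Theorem 1.

For (a), we may assume that all sets lie in the unit ball. Normalize volume so that a ball of radius $w$ has volume $1$. The volume of a set is then its expected number of points. A filter $(U,V)$ with volumes $\alpha,\alpha'$ has expected cost at least $(\alpha+\alpha'+\alpha\alpha')/2$.

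The expected number of neighbor pairs that it compares is at most $\int_U\int_V\mathbf 1[\|x-y\|\le\varepsilon]$. By Riesz's rearrangement inequality [26, Theorem 3.7], this integral is at most its value $I(\alpha,\alpha')$ for concentric balls of the same volumes. Note that $I(1,1)=\psi(\varepsilon/w)$. We claim that

$$I(\alpha,\alpha')\le(\alpha+\alpha'+\alpha\alpha')\,I(1,1).\tag{10}$$

The function $I$ is symmetric and nondecreasing. Also $I(\alpha,\alpha')/\alpha$ is nonincreasing in $\alpha$, since it is the average of a radially nonincreasing function over a ball. Hence $I(\alpha,\alpha')\le\max\{\alpha,1\}\max\{\alpha',1\}\,I(1,1)$. This proves (10) when $\max\{\alpha,\alpha'\}\ge1$.

Now let $\alpha'\le\alpha\le1$. The ratio $I(\alpha,\alpha)/\alpha$ is the integral, over shifts of length at most $\varepsilon$, of the fraction of a ball that overlaps its shifted copy. This fraction grows with the ball. So $I(\alpha,\alpha')\le I(\alpha,\alpha)\le\alpha I(1,1)$, which proves (10).

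Summing (10) over the filters shows that the expected cost is at least $n(n-1)\psi(\varepsilon)/(4\psi(\varepsilon/w))$. Applying (9) completes the proof. ∎

For $\varepsilon=w$,

$$T^*/n=(4/3)^{\delta/2}(1-w^2/4)^{\delta/2},$$

and the expected number of points within distance $r$ of a data point is at most $1+(r/w)^\delta$. With $\delta=\Theta(\log n)$, the radius $w$ can be an arbitrarily small constant. So no filter scheme improves the base $4/3$ of Corollary 2.

## 6 Conclusion

The paper shows that random projections compute exact DBSCAN and OPTICS on every input, at a cost bounded through the distance histogram alone. One envelope accounts for the LSH bound, the optimal data-dependent exponent, and the optimal filter cost for uniform data. Thick clusters reduce the cost further.

Two questions remain open. We do not know whether the envelope is tight for histograms beyond those of Theorem 4. We also do not know whether the $n^{o(1)}$ overhead of recentering can be made small enough for practice.
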